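\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
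\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\fL}{\mathfrak{L}_0}
\DeclareMathOperator{\ad}{ad}

\title{Exact Reachable Sets under a Single Payoff Control for Tournament and Zero-Sum Evolutionary Games with an Interior Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the interior reachable sets of the replicator dynamics for every symmetric zero-sum game with an interior equilibrium, when the only control is a scalar added to the payoff for a tie. For tournaments the scalar may instead be added to the winner's payoff. This covers the fully nonlinear model of Griffin and Fan for rock-paper-scissors with an odd number $N$ of strategies. In that model, an arbitrarily small control steers one interior state exactly to another if and only if the two have the same rotational symmetries. In general, reachability is decided by an equitable partition of the strategies and by explicit invariants attached to its duplicated blocks. In the circulant model, a control of size $\eps$ needs time $O(1/\eps)$ for every reachable pair if $N$ is prime, and for almost every pair if $N$ is composite. This order is sharp. Finally, for zero-sum games with an interior equilibrium and no duplicated strategy, one common signal steers any finite number of isolated populations between states that avoid an explicit null set.
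\end{abstract}

\section{Introduction}

Intransitive competition has been observed among lizards \cite{SL96} and bacteria \cite{KRFB02}, and Allesina and Levine \cite{AL11} model large competitive communities as games on tournaments. The standard equation of motion for such games is the replicator equation \cite{HS98}. Akin and Losert \cite{AL84} showed that it is conservative when the game is zero-sum and has an interior equilibrium. A manager can rarely act on each species separately, but may be able to change one feature of all encounters, such as the reward for winning. We ask which states can be produced in this way.

Griffin and Belmonte \cite{GB17} introduced a control of this kind for three strategies. Griffin and Fan \cite{GF} extended it to complete odd circulant games and characterized optimal controls for a quasi-linearization whose two vector fields commute. They observed that the bracket does not vanish in the original system. They proposed other circulant games, off-center equilibria and the deliberate elimination of species as further problems. Each of these depends on knowing what the control can reach, and the quasi-linearization cannot tell us. Because its fields commute, the states it reaches at a given time form a curve, whatever the number of strategies.

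Lie brackets have been applied to population dynamics before. De Leenheer and Aeyels \cite{DA00} use them for controlled Lotka--Volterra systems. Raju and Krishnaprasad \cite{RK20} build a Lie algebra of fitness maps and give sufficient conditions for controllability when several fitness maps are modulated independently. Zhang, Du and Dong \cite{ZDD26} take the mixed strategy of an additional player as the control. They obtain an exact criterion for one learner, where the brackets vanish, and sufficient conditions for several learners, where a rank condition is assumed. Zino et al.\ \cite{ZYCR24} control one payoff entry in two-strategy games. To our knowledge, the reachable sets under a single payoff parameter have not been determined for a general class of games with arbitrarily many strategies.

Two other lines of work are relevant. Equitable partitions produce invariant subspaces in coupled networks \cite{SGP03} and give necessary conditions for network controllability \cite{AG17}. Lobry \cite{L74} and Bonnard \cite{B81} showed that a recurrent drift and the rank condition imply controllability; see also \cite{KS25}. To use this principle one must find the rank at every point. The recurrence argument also leaves open how the time depends on the size of the control.

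We prove the following.
\begin{enumerate}
\item For every zero-sum game with an interior equilibrium, we find all interior reachable sets under control of the tie payoff, and also of the winner's payoff if the game is a tournament (Theorem \ref{thm:main}). They are the same for arbitrarily small controls as for unbounded ones. If no two strategies are duplicates, any state with distinct frequencies can be steered exactly to any other such state.

\item In a complete odd circulant game, rotational symmetry is the only obstruction (Theorem \ref{thm:circ}). Controls of size $\eps$ need time $O(1/\eps)$ for all reachable pairs when $N$ is prime, and for almost all pairs for every odd $N$. The order is sharp whenever the two states have different relative entropy. It comes from a general estimate for volume-preserving drifts (Theorem \ref{thm:general}).

\item For any payoff matrix in which no two rows agree outside their own two columns, zero-sum or not, we identify exactly where the tie payoff control has full Lie rank (Theorem \ref{thm:rank}).

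\item One signal controls finitely many isolated populations at once, outside an explicit invariant null set. Here each population plays an $N$-strategy zero-sum game with an interior equilibrium and no duplicates (Theorem \ref{thm:ensemble}).
\end{enumerate}

The key step is to pass to reciprocal frequencies. There the control acts by translation, and the drift has one simple pole for each strategy. The residues at these poles are linear vector fields whose commutators have rank at most one. This reduces the infinite family of Lie brackets to linear algebra. We separate the residues by a Vandermonde argument, a device familiar from \cite{JK81}. The linear forms that remain are related to the Darboux polynomials of Lotka--Volterra systems in \cite{KQM24}. Following the volume of a reachable set is an idea used by Burago, Ivanov and Novikov \cite{BIN18} for systems actuated in every direction.

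Section \ref{sec:prelim} fixes notation and describes the candidate reachable sets. Section \ref{sec:general} states the main theorem and proves the general estimate. Section \ref{sec:games} computes the Lie algebra and gives the applications, and Section \ref{sec:end} discusses what remains open. The appendices contain the standard results we use, technical proofs, and examples.

\section{Notation and Preliminary Results}\label{sec:prelim}

Let $\Delta$ be the probability simplex in $\R^N$, $N\ge2$, and let $\Delta^\circ$ be its relative interior. The symbol $\circ$ denotes the entrywise product. Reciprocals, exponentials and logarithms of vectors are also entrywise. A matrix $\mathbf{A}$ has the replicator field
\[
\bF_{\mathbf A}(\bu)=\bu\circ\left(\mathbf A\bu-(\bu^T\mathbf A\bu)\one\right).
\]
We consider the payoff matrix $\bL+\gamma(t)\bM$, where
\begin{equation}\label{eq:M}
\bM=\alpha\bL+\beta\bI+\one\mathbf m^T,\qquad \beta\neq0 .
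\end{equation}
The last term does not affect the replicator field, so the dynamics are
\begin{equation}\label{eq:sys}
\dot\bu=\bF(\bu)+\gamma\bG(\bu),\qquad \bF=\bF_{\bL},\qquad \bG=\alpha\bF_{\bL}+\beta\bF_{\bI}.
\end{equation}
The choice $\bM=\bI$ controls the payoff for a tie. A \emph{tournament} has $L_{ii}=0$ and $L_{ij}=-L_{ji}=\pm1$ for $i\ne j$. Control of its winner's payoff is the choice $\bM=\frac12(\bL-\bI+\one\one^T)$. The model of \cite{GF} is the winner's payoff control for the tournament $\bL_N$ given by
\[
(\bL_N)_{i,i+k}=(-1)^k\qquad(1\le k\le N-1),
\]
where $N$ is odd and indices are taken modulo $N$.

The game is \emph{zero-sum} if $\bL^T=-\bL$. Its equilibria are then the points $\bp\in\Delta$ with $\bL\bp\le\mathbf0$. An interior equilibrium satisfies $\bL\bp=\mathbf0$. Given one, put
\[
h(\bu)=-\sum_ip_i\log u_i .
\]
Up to a constant this is the relative entropy. It is proper on $\Delta^\circ$ and has its unique minimum at $\bp$.

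For a partition $\pi$ of the strategies, let $W_\pi$ be the space of vectors that are constant on each block. The partition is \emph{equitable} if $\bL W_\pi\subseteq W_\pi$. The \emph{discrete} partition into singletons is always equitable. The spaces of equitable partitions are closed under intersection, so each vector $\bu$ lies in a smallest one. We write $\pi(\bu)$ for the corresponding partition. It is found by colour refinement: start with the level sets of $\bu$, and repeatedly split blocks according to the values of $\bL\one_B$, where $\one_B$ is the indicator of a current block.

Let $\pi$ be equitable with blocks $B_1,\dots,B_m$, and identify $W_\pi$ with $\R^m$. Then $\bL$ acts on $W_\pi$ by the \emph{quotient matrix} $\bQ$, where $q_{ij}$ is the value of $\bL\one_{B_j}$ on $B_i$. In a zero-sum game,
\begin{equation}\label{eq:skew}
n_iq_{ij}=-n_jq_{ji},\qquad n_i=|B_i|.
\end{equation}
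Distinct indices $i,k$ of a square matrix are \emph{clones} if rows $i$ and $k$ are equal. They are \emph{twins} if these rows agree outside columns $i$ and $k$. Define
\[
\cC=\{\bx\in\R^m: x_i=x_k\text{ for all clones $i,k$ of }\bQ\},\qquad
\Theta=\R\one+\bQ\R^m\subseteq\cC .
\]
For $\bu\in\Delta^\circ$, form these spaces with $\pi=\pi(\bu)$ and put
\begin{equation}\label{eq:R}
\cR(\bu)=\left\{\bv\in\Delta^\circ:\ \pi(\bv)=\pi(\bu)\ \text{ and }\ \frac1\bv-e^{\bm\theta}\circ\frac1\bu\in\cC\ \text{ for some }\bm\theta\in\Theta\right\}.
\end{equation}
Since $e^{\bm\theta}\circ\cC=\cC$, these sets partition $\Delta^\circ$. We call them \emph{classes}. If $\bQ$ has no clones, the second condition in (\ref{eq:R}) always holds.

\begin{lemma}\label{lem:inv}
Let $\bu(t)\in\Delta^\circ$ solve (\ref{eq:sys}) with a locally integrable control. Then $\pi(\bu(t))$ is constant. If the game is zero-sum with an interior equilibrium, then $\bu(t)\in\cR(\bu(0))$ and
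\begin{equation}\label{eq:lower}
|h(\bu(T))-h(\bu(0))|\le|\beta|\int_0^T|\gamma|\,dt .
\end{equation}
\end{lemma}
\begin{proof}
For every equitable $\rho$, both fields are tangent to $W_\rho$. By uniqueness of solutions, a trajectory can neither enter nor leave $W_\rho$. In the zero-sum case $\by=1/\bu$ satisfies
\[
\dot\by=-\bm\theta(t)\circ\by-\beta\gamma\one,\qquad
\bm\theta(t)=(1+\alpha\gamma)\bL\bu-\beta\gamma\norm{\bu}^2\one\in\Theta .
\]
Variation of constants gives the second claim. Finally, $\dot h=\beta\gamma(\norm{\bu}^2-\bp^T\bu)$, and both terms in parentheses lie in $[0,1]$.
\end{proof}

The next lemma is proved in Appendix \ref{app:proofs}.

\begin{lemma}\label{lem:geom}
Let the game be zero-sum with an interior equilibrium. Each class $\cR(\bu)$ is a connected analytic submanifold of $\Delta^\circ$. Its tangent space at $\bu$ is the image of $\cC+\Theta\circ\by$ under the differential, at $\by=1/\bu$, of the map $\by\mapsto(1/\by)/\sum_iy_i^{-1}$. The flow of $\bF$ preserves a measure with smooth positive density on $\cR(\bu)$. Every compact subset of $\cR(\bu)$ lies in an open $\bF$-invariant subset of finite measure.
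\end{lemma}

We close the section with the linear algebra behind our rank computation. For any real $m\times m$ matrix $\bQ$, define linear maps $\bV_1,\dots,\bV_m$ by
\begin{equation}\label{eq:V}
(\bV_j\by)_i=q_{ij}(y_i-y_j).
\end{equation}
Then $(\bV_j\bV_k\by)_i=q_{ij}\big(q_{ik}(y_i-y_k)-q_{jk}(y_j-y_k)\big)$. Exchanging $j$ and $k$ and subtracting gives
\begin{equation}\label{eq:rankone}
(\bV_j\bV_k-\bV_k\bV_j)\by=(y_j-y_k)\,\bw^{jk},\qquad
w^{jk}_i=q_{ij}q_{ik}-q_{ij}q_{jk}-q_{ik}q_{kj}.
\end{equation}

\begin{lemma}\label{lem:alg}
Let $\cT\subseteq\R^m$ be a subspace that is invariant under every $\bV_j$ and contains $\one$, $\bQ\one$ and all $\bw^{jk}$ with $j\neq k$.
\begin{enumerate}
\item If $\bQ$ has no twins, then $\cT=\R^m$.
\item If $n_iq_{ij}=-n_jq_{ji}$ for some positive numbers $n_i$, then $\cT\supseteq\cC$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $\bV_j\one=\mathbf0$ and $\bV_j\mathbf e_i=q_{ij}\mathbf e_i$ for $i\ne j$, so $\bV_j$ is diagonalizable over $\R$. By (\ref{eq:rankone}), the induced maps on $\R^m/\cT$ commute. Hence $\cT^\perp$ has a basis of common left eigenvectors. Let $\bm\phi$ be one of them, with support $S$ and $\bm\phi^T\bV_j=\chi_j\bm\phi^T$. Since $\bm\phi^T\one=0$, we have $|S|\geq2$. Evaluating at $\mathbf e_i$ gives
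\begin{equation}\label{eq:chi}
q_{ij}=\chi_j\qquad(i\in S,\ j\neq i).
\end{equation}
Thus any two members of $S$ are twins. This proves the first statement.

For the second, note that $q_{ii}=0$. If $|S|\ge3$, then $\chi_i/n_i=-\chi_j/n_j$ for all distinct $i,j\in S$, which forces $\chi_j=0$ on $S$. If $S=\{i,k\}$, then $\bm\phi$ is a multiple of $\mathbf e_i-\mathbf e_k$, and $\bm\phi^T\bQ\one=0$ gives $q_{ik}=q_{ki}$. Both entries must vanish, so again $\chi_j=0$ on $S$. In either case (\ref{eq:chi}) also holds for $j=i$. The members of $S$ are therefore clones, and $\bm\phi$ annihilates $\cC$.
\end{proof}

\section{The Steering Problem and Some General Results}\label{sec:general}

Consider a system $\dot x=F(x)+\gamma G(x)$ on a manifold $\cX$. Let $T_\eps(x,x')$ be the infimum of the numbers $T_0\geq0$ with the following property: for every $T>T_0$, some piecewise constant control with $|\gamma|\le\eps$ steers $x$ to $x'$ in time exactly $T$. We call $x$ \emph{confined} if $F$ has a smooth first integral on $\cX$ that has compact support and is nonzero at $x$.

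\begin{theorem}\label{thm:main}
Let $\bL$ be a zero-sum game with an interior equilibrium, let $\bM$ have the form (\ref{eq:M}), and let $\bu,\bv\in\Delta^\circ$.
\begin{enumerate}
\item If $\bv\notin\cR(\bu)$, no locally integrable control steers $\bu$ to $\bv$.
\item If $\bv\in\cR(\bu)$, then $T_\eps(\bu,\bv)<\infty$ for every $\eps>0$.
\item If in addition $\bu$ and $\bv$ are confined in the manifold $\cR(\bu)$, then $T_\eps(\bu,\bv)\le C/\eps$ for $0<\eps\le1$, with $C$ independent of $\eps$.
\end{enumerate}
\end{theorem}

By (\ref{eq:lower}), the order $1/\eps$ cannot be improved when $h(\bu)\ne h(\bv)$. The first statement is Lemma \ref{lem:inv}. The others will follow from the general result below and the rank computation in Section \ref{sec:games}.

\subsection{Systems with One Control and a Volume-Preserving Drift}

In this subsection, $F$ and $G$ are arbitrary analytic vector fields on a connected analytic manifold $\cX$ of dimension $d$. Write $e^{tF}$ for the flow of $F$, and $\fL$ for the Lie algebra generated by the fields $\ad_F^kG$, $k\geq0$. The fields $F+\partial_t$ and $G$ on $\cX\times\R$ then generate the Lie algebra $\R(F+\partial_t)+\fL$. The letters $c$ and $C$ denote positive constants that may change from line to line.

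\begin{theorem}\label{thm:general}
Assume the following.
\begin{enumerate}
\item[(H1)] $F$ is complete and preserves a measure $\mu$ with smooth positive density.
\item[(H2)] Every compact set lies in an open $F$-invariant set of finite measure.
\item[(H3)] $\fL(x)=T_x\cX$ for every $x$.
\end{enumerate}
Then $T_\eps(x,x')<\infty$ for all $x,x'\in\cX$ and $\eps>0$. If $x$ and $x'$ are confined, then $T_\eps(x,x')\le C(x,x')/\eps$ for $0<\eps\le1$.
\end{theorem}

We may assume $d\ge1$. Let $\mathcal U_\eps$ be the set of piecewise constant functions $w:[0,1]\to[-\eps,\eps]$. Let $\Psi_w$ be the time-one map of the control $w$, on its open domain, and let $\Phi_w=e^{-F}\Psi_w$. For an open $F$-invariant set $U$ and an open set $S\subseteq U$, put
\[
S^+=U\cap\bigcup_{w\in\mathcal U_\eps}\Psi_w(S),\qquad
b(S)=\mu\Big(\Big(U\cap\bigcup_{w\in\mathcal U_\eps}\Phi_w(S)\Big)\setminus S\Big).
\]
The set $S^+$ is open. Since $\Phi_0$ is the identity and $e^F$ preserves both $U$ and $\mu$,
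\begin{equation}\label{eq:growth}
\mu(S^+)=\mu(S)+b(S).
\end{equation}
The long-time behavior of the drift plays no part in $b(S)$. We need two lemmas, which are proved in Appendix \ref{app:proofs} under (H1)--(H3).

\begin{lemma}\label{lem:seed}
For each $x$ there are $c,k>0$ with the following property. For all small $\eps$, the set reached from $x$ at time $1$ with controls in $\mathcal U_\eps$ contains a relatively compact open set of measure at least $c\eps^k$.
\end{lemma}

\begin{lemma}\label{lem:iso}
Let $K\subseteq U$ be compact. The following hold for $0<\eps\le1$, with constants independent of $\eps$ and $S$.
\begin{enumerate}
\item If $U$ is connected, then $b(S)\geq c\,\eps\,\mu(K\cap S)\,\mu(K\setminus S)$ for every open $S\subseteq U$.
\item There are $\delta>0$ and $q\ge1$ such that $b(S)\ge c\min\{\mu(S),\,\eps\mu(S)^{1-1/q}\}$ for every open $S\subseteq K$ with $0<\mu(S)\le\delta$.
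\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:general}]
It suffices to treat small $\eps$. The hypotheses also hold for the time-reversed system.

\emph{Step 1: joining two open sets.} Fix a compact set $K_0$ and $a>0$. Let $S,S'\subseteq K_0$ be open sets of measure at least $a$. We claim that for every $T\ge C(K_0,a)/\eps$, a trajectory with $|\gamma|\le\eps$ leads from $S$ to $S'$ in time $T$.

Enlarge $K_0$ to a connected compact set. By (H2), it lies in a connected open invariant set $U$ of finite measure. Choose a compact $K\subseteq U$ with $\mu(U\setminus K)\le a/4$. Iterate the operation $S\mapsto S^+$. While $\mu(S)\le\mu(U)/2$, both $K\cap S$ and $K\setminus S$ have measure at least $a/4$. By (\ref{eq:growth}) and Lemma \ref{lem:iso}(1), the measure then increases by at least $c\eps$ at each step. It exceeds $\mu(U)/2$ after $O(1/\eps)$ steps, and the zero control preserves it afterwards. The same holds for $S'$ in reversed time. Two subsets of $U$ of more than half its measure must meet, which proves the claim.

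Apply the claim to the sets that Lemma \ref{lem:seed} gives for $x$ and, in reversed time, for $x'$. This shows $T_\eps(x,x')<\infty$.

\emph{Step 2: growth from a confined point.} Let $f$ be a first integral with compact support $K$ and $f(x)=1$. Along a controlled trajectory, $|\dot f|\le C\eps$. So trajectories from $x$ stay in $K$ up to a time $c_0/\eps$. Now take $U=\cX$, let $S_1$ be the set from Lemma \ref{lem:seed}, and put $S_{j+1}=S_j^+$ and $m_j=\mu(S_j)$. While $j\le c_0/\eps$ and $m_j\le\delta$, Lemma \ref{lem:iso}(2) gives
\[
m_{j+1}\ge(1+c)m_j\quad\text{if }m_j\le\eps^q,\qquad\qquad
m_{j+1}^{1/q}\ge m_j^{1/q}+c\eps\quad\text{if }m_j>\eps^q .
\]
The first regime lasts $O(\log(1/\eps))$ steps. Hence at $j=\lfloor c_0/\eps\rfloor$, the set $S_j\subseteq K$ has measure bounded below independently of $\eps$. The same holds for $x'$ in reversed time. Step 1 now applies with $K_0$ and $a$ independent of $\eps$.
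\end{proof}

\section{Application to Zero-Sum, Tournament and Circulant Games}\label{sec:games}

\subsection{The Lie Algebra of the Controlled Replicator}

We return to the fields $\bF$ and $\bG$ of (\ref{eq:sys}).

\begin{theorem}\label{thm:rank}
Let $\bu\in\Delta^\circ$, and let $\bM$ have the form (\ref{eq:M}).
\begin{enumerate}
\item If $\bL$ is any real matrix without twins, then $\dim\fL(\bu)=N-1$ if and only if $\pi(\bu)$ is discrete.
\item If $\bL$ is zero-sum with an interior equilibrium, then $\fL(\bu)=T_{\bu}\cR(\bu)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma \ref{lem:inv} gives the upper bounds on $\fL(\bu)$, so we prove the lower bounds. Write $\pi=\pi(\bu)$.

\emph{Step 1: reciprocal coordinates.} For $\by\in(0,\infty)^N$, put $\sigma=\sum_iy_i^{-1}$ and project $\by$ to $(1/\by)/\sigma\in\Delta^\circ$. Consider the fields
\begin{equation}\label{eq:lift}
X=\sum_{i,j}L_{ij}\frac{y_i}{y_j}\,\partial_{y_i},\qquad E=\sum_i\partial_{y_i},\qquad D=\sum_iy_i\partial_{y_i}.
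\end{equation}
Then $-X/\sigma$, $-E/\sigma$ and $D$ project to $\bF_{\bL}$, $\bF_{\bI}$ and $\mathbf 0$. With $\kappa=-\alpha/\beta$, the fields $\bF+\partial_t$ and $\bF_{\bI}+\kappa\partial_t$ have the same linear span as $\bF+\partial_t$ and $\bG$. Let $O\subseteq(0,\infty)^N\times\R$ be the orbit through $(1/\bu,0)$ of the fields
\[
-X/\sigma+\partial_t,\qquad -E/\sigma+\kappa\partial_t,\qquad D .
\]
We call a field \emph{tangent} if it is tangent to $O$ at every point of $O$; see Appendix \ref{app:control}. The tangent space of $O$ at the initial point projects onto $\R(\bF(\bu)+\partial_t)+\fL(\bu)$. Consequently, if it contains a product $Z\times\R$, then $\fL(\bu)$ contains the projection of $Z$.

Replace $t$ by $\tau=t+\kappa\sum_i\log y_i$. This change preserves subspaces of the form $Z\times\R$. Multiply the first two fields by $-\sigma$. In the new coordinates, we obtain the tangent fields
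\[
\widehat X=R+\sum_j\frac{\widehat V_j}{y_j},\qquad E,\qquad \widehat D=D+\kappa N\partial_\tau .
\]
Here $R$ is the constant field $\bL\one$, and
\[
\widehat V_j=\sum_iL_{ij}(y_i-y_j)\,\partial_{y_i}+(\kappa c_j-1)\,\partial_\tau,\qquad c_j=\sum_iL_{ij}.
\]

\emph{Step 2: separating the residues.} The field $E$ commutes with $R$ and with every $\widehat V_j$. Therefore
\[
\ad_E^k\widehat X=(-1)^kk!\sum_jy_j^{-k-1}\widehat V_j\qquad(k\ge1).
\]
Let $\rho$ be the partition that joins $i$ and $j$ when $y_i=y_j$ identically on $O$. For a block $B$ of $\rho$, let $y_B$ be the common value and put $\widehat V_B=\sum_{j\in B}\widehat V_j$. By analyticity, the $y_B$ are distinct on a dense subset of $O$. There the displayed equations form an invertible Vandermonde system for the $\widehat V_B$. Hence every $\widehat V_B$ is tangent, and so is $R$.

We claim that $\rho=\pi$. The $\by$-component of any vector tangent to $O$ lies in $W_\rho$. For $\widehat V_B$ this component is $(\bL\one_B)\circ(\by-y_B\one)$. It follows that $\bL\one_B$ is constant on every block other than $B$. Tangency of $R$ gives $\bL\one\in W_\rho$. Subtracting the vectors $\bL\one_{B'}$ with $B'\ne B$ shows that $\bL\one_B$ is constant on $B$ too. Thus $\rho$ is equitable, and $W_\pi\subseteq W_\rho$ because $\bu\in W_\rho$. Conversely, the three generating fields are tangent to $W_\pi\times\R$. So $O$ lies in that space and $W_\rho\subseteq W_\pi$.

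\emph{Step 3: constant fields.} Identify $W_\pi$ with $\R^m$. Up to constant multiples of $\partial_\tau$, the fields $\widehat V_B$ are the linear fields (\ref{eq:V}) of the quotient matrix. Let $\cT$ be the space of $\bw\in\R^m$ for which the constant field $(\bw,0)$ is tangent. It contains $\one$ and $\bQ\one$. Bracketing with the $\widehat V_B$ shows that it is invariant under every $\bV_j$. By (\ref{eq:rankone}), the field $(y_j-y_k)(\bw^{jk},0)$ is tangent. For $j\neq k$ the scalar factor is nonzero on a dense subset of $O$, so $\bw^{jk}\in\cT$. Lemma \ref{lem:alg} therefore applies.

If $\pi$ is discrete and $\bL$ has no twins, then $\cT=\R^N$. We obtain $\partial_\tau$ from $\widehat D$ when $\kappa\ne0$, and from $\widehat V_1$ when $\kappa=0$. This proves the first statement.

\emph{Step 4: the zero-sum case.} Now $\cT\supseteq\cC$. For $\bx\in W_\pi$, the tangent field $\sum_{j=1}^Nx_j\widehat V_j$ equals
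\[
\big((\bL\bx)\circ\by-\bL(\bx\circ\by),\ \ \kappa\one^T\bL\bx-\one^T\bx\big),
\]
and $\bL(\bx\circ\by)\in\cC$. Being skew-symmetric, $\bL$ commutes with the orthogonal projection onto its invariant subspace $W_\pi$. So averaging $\bp$ over blocks gives an interior equilibrium in $W_\pi$. Taking it as $\bx$ shows that $\partial_\tau$ is tangent. General $\bx$, together with $\widehat D$, then shows that the tangent space of $O$ contains $(\cC+\Theta\circ\by)\times\R$. Lemma \ref{lem:geom} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:inv}, the system restricts to $\cX=\cR(\bu)$, and its drift is complete there. Lemma \ref{lem:geom} gives connectedness, (H1) and (H2). Theorem \ref{thm:rank}, applied at each point of the class, gives (H3). Now apply Theorem \ref{thm:general}.
\end{proof}

\begin{corollary}\label{cor:simple}
Let $\bL$ be zero-sum with an interior equilibrium.
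\begin{enumerate}
\item If the rows of $\bL$ are distinct, the states with discrete $\pi(\bu)$ form one class. It contains every interior state with distinct coordinates. If the row sums are distinct, it is all of $\Delta^\circ$.
\item If the equilibrium is unique, then $\bv\in\cR(\bu)$ if and only if $\pi(\bv)=\pi(\bu)$.
\item If $N\ge3$ and every equitable partition is discrete or has one block, then every interior state is confined in its class.
\end{enumerate}
\end{corollary}
\begin{proof}
The first statement follows from (\ref{eq:R}) and the fact that $W_{\pi(\bu)}$ contains $\bu$ and $\bL\one$.

If $i,k$ are clones of a quotient matrix, then (\ref{eq:skew}) shows that $\one_{B_i}/n_i-\one_{B_k}/n_k$ is a null vector of $\bL$. Adding a small multiple of it to $\bp$ gives another equilibrium. This proves the second statement.

In the third, the rows are distinct, since merging two clones gives an equitable partition. The classes are thus either $\Delta^\circ$ alone, or $\{\one/N\}$ and its complement. In the latter case $\bL\one=\mathbf0$, and we may take $\bp=\one/N$. In both cases a bump function of $h$ is the required first integral.
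\end{proof}

\subsection{Tournaments and Complete Odd Circulant Games}

For tournaments, the interior equilibrium is necessary as well as sufficient. The parity argument below is the standard one for tournament games \cite{FR92,LLL93}.

\begin{corollary}\label{cor:tour}
Control the winner's payoff or the tie payoff of a tournament. If it has an interior equilibrium, then $\bv\in\Delta^\circ$ is reachable from $\bu\in\Delta^\circ$ if and only if $\pi(\bu)=\pi(\bv)$, and arbitrarily small controls suffice. If it has none, then for small $\eps$ no two distinct interior states are mutually reachable with $|\gamma|\le\eps$.
\end{corollary}
\begin{proof}
Let $\bx$ be a null vector of $\bL$ with coprime integer entries. Modulo $2$ we have $x_i\equiv\sum_jx_j$ for each $i$, so all entries are odd. Since $\ker\bL\cap\{x_i=0\}$ is a rational subspace, no nonzero real null vector has a zero entry. In particular, $\dim\ker\bL\le1$. If $\bp$ is an interior equilibrium, then any equilibrium $\bx$ satisfies $\bp^T\bL\bx=0$ and hence $\bL\bx=\mathbf0$. So $\bp$ is unique, and Corollary \ref{cor:simple}(2) applies.

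Otherwise $\Delta$ contains no null vector. Since $\bx^T\bL\bx=0$, the compact convex set $\bL\Delta$ misses $\R\one$. There is then a vector $\bm\lambda\perp\one$ with $\bm\lambda^T\bL\bx\ge1$ on $\Delta$. Along any trajectory, $\bm\lambda^T\log\bu$ increases at a rate of at least $1-O(\eps)$.
\end{proof}

\begin{theorem}\label{thm:circ}
Consider the complete odd circulant game $\bL_N$ with control of the winner's payoff, and let $\bu,\bv\in\Delta^\circ$.
\begin{enumerate}
\item The state $\bv$ is reachable from $\bu$ if and only if the two have the same least period as functions on $\mathbb Z/N\mathbb Z$. In that case $T_\eps(\bu,\bv)<\infty$ for every $\eps>0$.
\item There is an open set $\Omega\subseteq\Delta^\circ$ of full measure such that $T_\eps(\bu,\bv)=O(1/\eps)$ as $\eps\to0$ for all $\bu,\bv\in\Omega$. If $N$ is prime, one may take $\Omega=\Delta^\circ\setminus\{\one/N\}$.
\item Let $\bu,\bv\in\Omega$ with $\prod_iu_i\neq\prod_iv_i$. Then the least transfer time under $|\gamma|\le\eps$ has exact order $1/\eps$. The infimum of $\int_0^T\gamma^2\,dt$ over transfers of duration $T$ has exact order $1/T$ as $T\to\infty$.
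\end{enumerate}
\end{theorem}
\begin{proof}
Let $\bP$ be the cyclic shift. Then $\bL_N=\sum_{k=1}^{N-1}(-\bP)^k$, so $(\bI+\bP)\bL_N=\bI-\bP$. Equivalently,
\[
\bP=(\bI-\bL_N)(\bI+\bL_N)^{-1}.
\]
Thus $\bL_N$ and $\bP$ have the same invariant subspaces. A partition is therefore equitable exactly when the shift permutes its blocks. These are the partitions into residue classes modulo a divisor of $N$. The first statement follows from Corollary \ref{cor:tour}.

For prime $N$, the second statement follows from Corollary \ref{cor:simple}(3) and Theorem \ref{thm:main}. For general $N=2n+1$, multiplication of the labels by $2$ identifies the drift with
\[
\dot x_i=x_i\sum_{k=1}^n(x_{i+k}-x_{i-k}).
\]
By a theorem of Itoh \cite{I87} (see also \cite{DEKV}), this system has functionally independent homogeneous polynomial first integrals $K_0=\sum_ix_i,K_1,\dots,K_n$. So $\mathbf K=(K_1,\dots,K_n):\Delta\to\R^n$ is a submersion almost everywhere. Let $\Sigma\subseteq\Delta$ be the set of states of period less than $N$. It is a finite union of simplices of dimension at most $N/3-1<n$. Hence $\mathbf K(\Sigma)$ is compact and null, and
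\[
\Omega=\Delta^\circ\setminus\mathbf K^{-1}(\mathbf K(\Sigma))
\]
is open and of full measure. A bump function of $(\mathbf K,h)$ shows that each point of $\Omega$ is confined in the class $\Delta^\circ\setminus\Sigma$.

In the third statement $h(\bu)\ne h(\bv)$. The lower bounds follow from (\ref{eq:lower}) and the Cauchy--Schwarz inequality. The upper bounds follow from the second statement, taking $\eps=C/T$ for the quadratic cost.
\end{proof}

The next result answers, for small controls, the question in \cite{GF} about eliminating species. Any proper subset of the species can be pushed below any positive threshold, but no species can be made to tend to zero.

\begin{corollary}\label{cor:elim}
Let $\bL$ be zero-sum with a unique equilibrium $\bp$, which is interior.
\begin{enumerate}
\item If $\pi(\bu)$ is discrete, arbitrarily small controls steer $\bu\in\Delta^\circ$ into any neighborhood of any point of the closed simplex.
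\item There is $\eps_0>0$ such that every interior trajectory with $|\gamma|\le\eps_0$ satisfies $\liminf_{T\to\infty}\frac1T\int_0^Tu_i\,dt\geq p_i/2$ for all $i$.
\end{enumerate}
\end{corollary}
\begin{proof}
The class of $\bu$ is dense by Corollary \ref{cor:simple}(2), which gives the first statement. For the second, $\frac{d}{dt}\log u_i=(\bL\bu)_i+O(\eps_0)$ and $\log u_i\le0$. So each limit point $\bar\bu$ of the time averages satisfies $\bL\bar\bu\le C\eps_0\one$. As $\eps_0\to0$, the compact subsets of $\Delta$ defined by this inequality decrease to $\{\bp\}$.
\end{proof}

\subsection{Several Populations and One Signal}

Suppose that $r$ isolated populations play $N$-strategy games $\bL^1,\dots,\bL^r$. Each obeys (\ref{eq:sys}) with the same $\alpha$, $\beta$ and $\gamma(t)$. The games may coincide. If a permutation matrix $\bm\Pi$ satisfies $\bL^b\bm\Pi=\bm\Pi\bL^a$ for some $a\ne b$, then the relation $\bu^b=\bm\Pi\bu^a$ is invariant. Let $\cX\subseteq(\Delta^\circ)^r$ consist of the tuples that satisfy no such relation and in which each $\bu^a$ has discrete partition for $\bL^a$. This set is open, invariant and of full measure.

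\begin{theorem}\label{thm:ensemble}
Let $N\geq3$. Suppose that each $\bL^a$ is zero-sum, has distinct rows and has an interior equilibrium. Then $T_\eps(x,x')<\infty$ for all $x,x'\in\cX$ and all $\eps>0$.
\end{theorem}

The factors $\sigma$ differ between populations, so the Vandermonde argument needs a replacement. For $\by^a\in(0,\infty)^N$, put
\[
P_a(s)=\prod_j\left(1+s/y^a_j\right).
\]
For $\zeta>0$, let $s_a(\zeta)$ be the largest real solution of $P_a(s)=\zeta$. The following lemma is proved in Appendix \ref{app:proofs}.

\begin{lemma}\label{lem:indep}
Let $N\geq3$. Suppose that each $P_a$ has $N$ distinct roots and $N-1$ distinct critical values. Suppose also that, for $a\ne b$, no rearrangement of $\by^a$ is proportional to $\by^b$. Given constants $\nu_a$ and $\lambda^a_j$, put
\[
f_a(s)=\frac{P_a(s)}{P_a'(s)}\Big(\nu_a+\sum_j\frac{\lambda^a_j}{y^a_j+s}\Big).
\]
If $\sum_af_a(s_a(\zeta))$ is constant, then $\nu_a=0$ and $\lambda^a_1=\dots=\lambda^a_N$ for every $a$.
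\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:ensemble}]
The set $\cX$ is a product of open classes with finitely many closed submanifolds of codimension $N-1\geq2$ removed. By Lemma \ref{lem:geom}, it is connected and satisfies (H1) and (H2). For (H3), lift each population as in (\ref{eq:lift}). It suffices to show that every orbit $O$ over $\cX$ of the fields
\[
\widetilde X=\sum_a\frac{X^a}{\sigma_a}-\partial_t,\qquad
\widetilde E=\sum_a\frac{E^a}{\sigma_a}-\kappa\partial_t,\qquad D^1,\dots,D^r
\]
has full dimension $rN+1$.

We first check the hypotheses of Lemma \ref{lem:indep} on a dense subset of $O$. By Theorem \ref{thm:rank}, each map $\bu^a:O\to\Delta^\circ$ is a submersion. The conditions on roots and critical values fail only on a proper algebraic subset of $\Delta^\circ$, because real-rooted polynomials are Zariski dense. Next, suppose that $\bu^b=\bm\Pi\bu^a$ identically on $O$ for some permutation matrix. Differentiating along $\widetilde X$ gives $\bL^b\bm\Pi\bu^a=\bm\Pi\bL^a\bu^a$ for an open set of $\bu^a$. Then $\bL^b\bm\Pi=\bm\Pi\bL^a$, contrary to the definition of $\cX$. Analyticity now gives the dense subset.

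Use the coordinates $\bz^a=\by^a\bmod\R\one$, $\ell_a=\sum_i\log y^a_i$ and $t$. Then $\widetilde E=\sum_a\partial_{\ell_a}-\kappa\partial_t$ is constant, and
\[
\widetilde X=\sum_a\Big(\frac{R^a}{\sigma_a}+\sum_ju^a_j\,\widetilde V^a_j\Big)-\partial_t .
\]
Here $R^a$ is the constant field $\bL^a\one$ in the variable $\bz^a$. The field $\widetilde V^a_j$ is the linear field (\ref{eq:V}) of $\bL^a$ in the variable $\bz^a$, plus $(\sum_iL^a_{ij})\partial_{\ell_a}$.

The flow of $\widetilde E$ is a translation that preserves $O$, $R^a$ and $\widetilde V^a_j$. In time $\log\zeta$ it replaces $\by^a$ by $\by^a+s_a(\zeta)\one$. Let $\phi$ be a covector annihilating the tangent space of $O$ at a point of the dense subset. Then $\phi$ annihilates $\widetilde X$ at all translates of that point. This is a relation of the kind in Lemma \ref{lem:indep}, with $\nu_a=\phi(R^a)$ and $\lambda^a_j=\phi(\widetilde V^a_j)$. Hence $R^a$ and $\widetilde V^a_j-\widetilde V^a_1$ are tangent. So are
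\[
Z=\sum_a\widetilde V^a_1-\partial_t\qquad\text{and}\qquad Z^a_j=Z+\widetilde V^a_j-\widetilde V^a_1 .
\]

Fix $a$, and let $\cT$ be the space of $\bw\in\R^N$ that give a tangent constant field in the variable $\bz^a$. It contains $\one$ and $\bL^a\one$. Bracketing with $Z^a_j$ shows that it is invariant under $\bV_j$. Since $[Z^a_j,Z^a_k]=[\widetilde V^a_j,\widetilde V^a_k]$, it contains every $\bw^{jk}$ with $j\ne k$, by (\ref{eq:rankone}). Lemma \ref{lem:alg}(2) gives $\cT=\R^N$. Thus all $\bz^a$-directions are tangent. The field $D^a$ has $\ell_a$-component $N$, so $\partial_{\ell_a}$ is tangent. Finally, $Z$ supplies $\partial_t$.
\end{proof}

\section{Discussion and Future Directions}\label{sec:end}

The vanishing bracket in \cite{GF} makes the quasi-linear model tractable, but it removes most of the power of the control. From a generic state, that model reaches only a curve at each time. The nonlinear model eventually reaches almost the whole simplex, however small the control. The same holds for every zero-sum game with distinct rows and an interior equilibrium, centered or not, under control of the tie payoff.

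Several questions remain. We have proved the time bound $O(1/\eps)$ only for confined states. We do not know whether it holds when the uncontrolled trajectory approaches a more symmetric class. Our argument gives existence, with no explicit control and no estimate of the constants in terms of $N$. It determines the order of the optimal control cost for a transfer, but does not solve the tracking problem of \cite{GF}.

Sparse games, including the cyclic games proposed in \cite{GF}, are covered under control of the tie payoff. Their winner's payoff control is generally not of the form (\ref{eq:M}), and we have not determined its reachable sets. For games that are not zero-sum, Theorem \ref{thm:rank} gives the rank in the absence of twins, but a global result would need a substitute for volume preservation.

\appendix

\section{Results from Geometric Control}\label{app:control}

The following results can be found in \cite[Chapters 5 and 8]{AS04}. The \emph{orbit} of a family of vector fields through a point is the set obtained by following their flows forwards and backwards in succession. The family is \emph{bracket generating} if the Lie algebra it generates spans every tangent space.

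\begin{lemma}[Nagano--Sussmann]
An orbit $O$ of a family of analytic vector fields is a connected immersed analytic submanifold. Its tangent space at each point is the value there of the Lie algebra generated by the family.
\end{lemma}

Fields tangent to $O$ are closed under brackets and under multiplication by functions. A continuous field that is tangent on a dense subset of $O$ is tangent on all of $O$.

\begin{lemma}[Krener; Chow--Rashevskii]\label{lem:krener}
Consider a bracket generating family on a connected manifold of dimension $d$.
\begin{enumerate}
\item For every $x$ and $\delta>0$, there are members $Z_1,\dots,Z_d$ and a point $t\in(0,\delta)^d$ at which $t\mapsto e^{t_dZ_d}\cdots e^{t_1Z_1}x$ has rank $d$.
\item For all $x$ and $x'$, there are members $Z_1,\dots,Z_r$ and a point $t\in\R^r$ at which $t\mapsto e^{t_rZ_r}\cdots e^{t_1Z_1}x$ has value $x'$ and rank $d$.
\end{enumerate}
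\end{lemma}
The rank assertion in the second part follows by appending a path to $x'$ to the path in the first part.

We also use a quantitative form of the inverse function theorem.

\begin{lemma}\label{lem:ift}
Let $g$ map a ball about $t_*\in\R^d$ into $\R^d$, with bounded first and second derivatives, and suppose $|\det Dg(t_*)|\ge\eta$. On every concentric sub-ball of radius at most $c\eta$, the map $g$ is injective and $|\det Dg|\geq\eta/2$. Here $c$ depends only on $d$ and the derivative bounds.
\end{lemma}

\section{Technical Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma \ref{lem:geom}]
Work in $W_\pi=\R^m$, where $\pi=\pi(\bu)$. Put $\by^0=1/\bu$ and
\[
Y=\{e^{\bm\theta}\circ\by^0+\bw:\ \bm\theta\in\Theta,\ \bw\in\cC\}.
\]
Merging two clones gives an equitable partition. By the minimality of $W_\pi$, it follows that $y^0_i\ne y^0_k$ for clones $i,k$. Membership in $Y$ means that, for some $\bm\theta\in\Theta$,
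\[
\frac{y_i-y_k}{y^0_i-y^0_k}=e^{\theta_i}\qquad\text{for all clones }i,k .
\]
So $Y$ is a connected analytic submanifold with tangent space $\cC+\Theta\circ\by$. It is closed in the open set where all clone differences are nonzero. It is also a cone, so its positive part projects to an analytic submanifold $\mathcal M$ of $\Delta^\circ$. The class $\cR(\bu)$ is obtained from $\mathcal M$ by removing the spaces $W_\rho\subsetneq W_\pi$ with $\rho$ equitable. In particular, it is open in $\mathcal M$.

\emph{Connectedness.} Regard such a $\rho$ as a partition of $\{1,\dots,m\}$. We show that $Y\cap W_\rho$ is empty or lies in a closed submanifold of codimension two in $Y$. It is empty if $\rho$ joins two clones, so assume that this does not happen. Group the indices according to their rows in $\bQ$. Each pair joined by $\rho$ then links two different groups.

Suppose that all joined pairs link the same two groups $J$ and $J'$. Then $\rho$ has a block $\{i,k\}$ with $i\in J$ and $k\in J'$. Equitability for this block gives $q_{ik}=q_{ki}$, so both vanish by (\ref{eq:skew}). Equality of rows within each group, together with (\ref{eq:skew}), now shows that $\bQ$ vanishes on $(J\cup J')\times(J\cup J')$. Every $j\notin J\cup J'$ is a singleton block of $\rho$, so $q_{ij}=q_{kj}$. Thus $i$ and $k$ are clones, a contradiction.

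Hence there are two joined pairs that link different pairs of groups. The two corresponding forms $y_i-y_k$ are linearly independent on $\cC$. They define a submersion $Y\to\R^2$ that vanishes on $Y\cap W_\rho$, as required. So $\{\by\in Y:\pi(\by)=\pi\}$ is connected. This set is invariant under adding multiples of $\one$. Its positive part is therefore connected too, since any compact path can be shifted into the positive orthant. The positive part projects onto $\cR(\bu)$.

\emph{The measure.} Use the coordinate $\bm\xi=\log\bv\in W_\pi/\R\one$. The manifold $\mathcal M$ is invariant under translation by $\Theta/\R\one$, so it is a product $\mathcal M_0\times(\Theta/\R\one)$. The drift $\dot{\bm\xi}=\bL\bv$ is tangent to the second factor. In the original $N$ coordinates its derivative is $\bL\mathbf S$, where $\mathbf S=\operatorname{diag}(\bv)-\bv\bv^T$. The map $\bL\mathbf S$ sends $W_\pi$ into $\Theta$ and kills $\one$. So the divergence along the second factor is the trace of $\bL\mathbf S$ on $W_\pi$. Both matrices preserve $W_\pi$, and one is skew-symmetric while the other is symmetric. The trace is therefore zero. The product of any smooth positive measure on $\mathcal M_0$ with Lebesgue measure is invariant.

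\emph{Invariant sets of finite measure.} The drift preserves $h$, and it preserves $v_i/v_k$ for clones $i,k$. The first integral
\[
h(\bv)+\sum_{\text{clones }i,k}\big(\log(v_i/v_k)\big)^{-2}
\]
has compact sublevel sets in $\mathcal M$. Intersect its open sublevel sets with $\cR(\bu)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:seed}]
By (H3), the two fields $F\pm G+\partial_t$ are bracket generating on $\cX\times\R$. Lemma \ref{lem:krener}(1) gives signs $\omega_1,\dots,\omega_{d+1}$ and small positive times $t^0$ at which their endpoint map has rank $d+1$. Define
\[
g(t,\eta)=e^{(1-\sum_it_i)F}\,e^{t_{d+1}(F+\eta\omega_{d+1}G)}\cdots e^{t_1(F+\eta\omega_1G)}x .
\]
This map is analytic for $|\eta|\le1$ and $t$ near $t^0$, and $\partial_tg(t^0,1)$ has rank $d$. In local coordinates, some $d\times d$ minor of $\partial_tg(t^0,\eta)$ is thus a nonzero analytic function of $\eta$. At small $\eta=\eps$, its absolute value is at least $c\eps^j$ for some $j$. Freeze the remaining time variable and apply Lemma \ref{lem:ift}. The image of a small ball is open and has measure at least $c\eps^{j(d+1)}$.
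\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:iso}]
For $w\in\mathcal U_1$, define the analytic field
\[
Z_w=\frac{\partial}{\partial\eta}\Phi_{\eta w}\Big|_{\eta=0}=\int_0^1w(s)\,(e^{sF})^*G\,ds .
\]
Each $\ad_F^kG$ is a limit of linear combinations of these fields, locally uniformly with all derivatives. By (H3), the $Z_w$ are bracket generating.

Given $w_1,\dots,w_r\in\mathcal U_1$, put
\[
\psi(x,t)=e^{t_rZ_{w_r}}\cdots e^{t_1Z_{w_1}}x,\qquad
\psi_n(x,t)=(\Phi_{t_rw_r/n})^n\cdots(\Phi_{t_1w_1/n})^nx .
\]
Let $(x,t)$ range over a compact product $B\times A$ on which the broken trajectory defining $\psi$ stays in $U$. Then $\psi_n\to\psi$ with all derivatives in $(x,t)$. This is the convergence of a consistent one-step method, applied to an ordinary differential equation and its variational equations. For $n\ge n_0$, all intermediate points stay in a compact subset of $U$. Each of the $rn$ factors has $\mu$-Jacobian $1+O(1/n)$, so all partial compositions have Jacobians bounded below.

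Suppose also that $n\geq\max_i|t_i|/\eps$, so that every factor comes from a control in $\mathcal U_\eps$. If $x\in S$ and $\psi_n(x,t)\notin S$, then the first intermediate point outside $S$ belongs to the set measured by $b(S)$. Summing over its index gives
\begin{equation}\label{eq:exit}
\mu\{x\in B\cap S:\ \psi_n(x,t)\notin S\}\le Cn\,b(S).
\end{equation}

\emph{First statement.} Fix $x_0,x_1\in K$. Apply Lemma \ref{lem:krener}(2) in $U$, and freeze all but $d$ of the times so that the rank is still $d$. By the inverse function theorem, there are neighborhoods $B_0$ of $x_0$ and $B_1$ of $x_1$, and a $d$-dimensional ball $A$ of times, such that $\psi_n(x,A)\supseteq B_1$ for all $x\in B_0$ and $n\ge n_0$. The Jacobians in $t$ are bounded. Writing $|\cdot|$ for Lebesgue measure, we get
\[
|\{t\in A:\psi_n(x,t)\notin S\}|\geq c\,\mu(B_1\setminus S)\qquad(x\in B_0).
\]
Integrate (\ref{eq:exit}) over $A$, with $n$ of order $1/\eps$. This gives $\mu(B_0\cap S)\,\mu(B_1\setminus S)\le Cb(S)/\eps$. Finitely many products $B_0\times B_1$ cover $K\times K$, and summing over them proves the statement.

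\emph{Second statement.} Fix $x_0\in K$ and a chart about it. Apply Lemma \ref{lem:krener}(1) to finitely many $Z_w$ that are bracket generating near $x_0$. We obtain $w_1,\dots,w_d$ for which the analytic function $\det\partial_t\psi(x_0,t)$ does not vanish identically near $t=0$. So it has a nonzero derivative at $0$, of some order $k\ge0$, along some unit vector $e$. Write $J_n=\det\partial_t\psi_n$. By smooth convergence, there are a neighborhood $B$ of $x_0$ and $\rho_0>0$ such that
\[
|\partial_e^kJ_n(x,t)|\ge c\qquad(x\in B,\ \norm{t}\le\rho_0,\ n\ge n_0).
\]
For $0<\rho\le\rho_0$, let $t^l=l\rho e/(2k+2)$, where $0\le l\le k$. The mean value theorem for the $k$th finite difference shows that, for each $x$ and $n$, some $l$ has $|J_n(x,t^l)|\ge c\rho^k$. Let $A_l$ be the ball about $t^l$ of radius $c_1\rho^{k+1}$, with $c_1$ small and fixed. For that $l$, Lemma \ref{lem:ift} gives
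\[
|\{t\in A_l:\psi_n(x,t)\in S\}|\le C\rho^{-k}\mu(S).
\]
Put $q=k+d(k+1)$ and $\rho=(C_1\mu(S))^{1/q}$. For large $C_1$, the right side is at most $|A_l|/2$. For small $\delta$, we have $\rho\le\rho_0$.

Thus each $x\in B\cap S$ is sent outside $S$ by at least half of one of the balls $A_l$. Average (\ref{eq:exit}) over each ball and sum over $l$, with $n=n_0+\lceil\rho/\eps\rceil$. The result is
\[
\mu(B\cap S)\le C\big(1+\mu(S)^{1/q}/\eps\big)\,b(S).
\]
Cover $K$ by finitely many sets $B$. Take the largest $q$ and the smallest $\delta\le1$, and sum.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:indep}]
Regard the $s_a$ as elements of the splitting field over $\C(\zeta)$ of the polynomials $P_a-\zeta$, and let $\Gamma$ be its Galois group. If a polynomial $P$ of degree $N$ has $N-1$ distinct critical values, then $P-\zeta$ has Galois group $S_N$ over $\C(\zeta)$ \cite[Section 4.4]{S92}. So $\Gamma$ acts on the roots of each $P_a-\zeta$ as the full symmetric group. Let $\varrho_a$ be the resulting representation on vectors with sum zero. It is irreducible and nontrivial.

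Suppose that $\varrho_a\cong\varrho_b$ with $a\neq b$. The two permutation actions then have the same kernel. They differ by an automorphism of $S_N$ that preserves numbers of fixed points. Such an automorphism preserves transpositions and is therefore inner. So $s_b$ has the same stabilizer as some root $s'$ of $P_a-\zeta$, and $\C(s_b)=\C(s')$. It follows that $P_b$ is the composition of $P_a$ with a M\"obius map. This map must fix infinity, so
\[
P_b(s)=P_a(As+B),\qquad s'=As_b+B .
\]
The constants $A$ and $B$ are real, because both polynomials have distinct real roots.

No such identity can hold with $A>0$. Indeed, $0$ is the largest real solution of both $P_a=1$ and $P_b=1$. So $A>0$ would force $B=0$, and $\by^a$ would be a rearrangement of $A\by^b$. Hence $A<0$. Then $s'$ decreases with $\zeta$, so $s'\ne s_a$. Moreover, no three of the representations are isomorphic, since two negative slopes compose to a positive one.

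Let $g_a$ be $f_a(s_a)$ minus the average of $f_a$ over the roots of $P_a-\zeta$. It lies in the $\varrho_a$-isotypic part of the splitting field, and $\sum_ag_a$ is fixed by $\Gamma$. So the $g_a$ sum to zero over each isomorphism class. If the class has one member, then $g_a=0$. If it has two, then $g_a=-g_b$ is fixed by the stabilizers of the distinct roots $s_a$ and $s'$. These generate $\Gamma$, as $N\ge3$. In both cases $f_a(s_a)\in\C(\zeta)$.

Thus $f_a(s)=r_a(P_a(s))$ for a rational function $r_a$. Evaluating at the roots of $P_a$ gives $\lambda^a_j=f_a(-y^a_j)=r_a(0)$ for every $j$. If $\nu_a\neq0$, then $f_a$ has a simple pole at infinity. This is impossible, because the order there of $r_a(P_a(s))$ is a multiple of $N$.
\end{proof}

\section{Examples}\label{app:examples}

\emph{Complete odd circulant games.} For $N=3,5,7$ there are two classes: the uniform state and all other interior states. For $N=9$ there are three, of dimensions $0$, $2$ and $8$. The middle class consists of the nonuniform states of period three.

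\emph{An off-center equilibrium.} In rock-paper-scissors, replace rock by three strategies that play rock-paper-scissors among themselves. The resulting tournament has the equilibrium $(1,1,1,3,3)/9$ and the row sums $(0,0,0,2,-2)$. Its only nondiscrete equitable partition is $\{1,2,3\},\{4\},\{5\}$. There are again two classes: the interior states with $u_1=u_2=u_3$, and all the others.

\emph{A cyclic game.} Take $\bL=\bP-\bP^T$ with $N\geq3$, and control the tie payoff. The rows are distinct, so all interior states with distinct frequencies are mutually reachable, for even as well as odd $N$. For $N=4$, a state $(a,b,a,b)$ with $a\neq b$ has the zero quotient matrix, so its two blocks are clones. The second condition in (\ref{eq:R}) then says that the sign of $a-b$ cannot change. Equality of partitions alone is therefore not sufficient in every zero-sum game.

\end{document}
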